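\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Inc}{\mathsf{Inc}}
\newcommand{\Grad}{\mathsf{Grad}}
\newcommand{\Step}{\mathsf{Step}}
\newcommand{\Root}{\mathsf{Root}}

\title{Hamilton--Jacobi--Bellman Equations at the Monte Carlo Rate\\ in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic optimal control leads to viscous Hamilton--Jacobi equations whose Hamiltonian is Lipschitz in the gradient for the Euclidean norm, and often not smooth. Multilevel Picard methods reach the Monte Carlo rate under a Lipschitz condition in the maximum norm, but suffer from the curse of dimensionality under the Euclidean one. We determine the complexity of the Euclidean problem. For every $\delta>0$, the solution and its gradient at a point of $\R^d$ can be computed to accuracy $\varepsilon$ from $O(\varepsilon^{-2-\delta})$ first-order evaluations of the data, uniformly in $d$, or from $O(d\,\varepsilon^{-2-\delta})$ function values. No convexity, smoothness or short horizon is assumed. Both bounds are optimal up to the factor $\varepsilon^{-\delta}$ and logarithms, already for the linear heat equation. The proof pairs gradient estimators that agree in expectation: one member of a pair is run, and the other is used to bound its mean.
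\end{abstract}

\section{Introduction}

The value function of a stochastic optimal control (SOC) problem with controlled drift solves a semilinear heat equation, and its gradient determines the optimal control. Stochastic games and backward stochastic differential equations lead to equations of the same form. For the linear equation, Monte Carlo sampling gives accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ samples in any dimension $d$. We ask whether the nonlinear equation is harder.

Hutzenthaler, Jentzen and Kruse \cite[Thm.~1.1]{HJK} proved that multilevel Picard (MLP) approximations have cost $d^{O(1)}\varepsilon^{-2-\delta}$ when the coordinatewise Lipschitz constants of the nonlinearity have a bounded sum. This is a condition in the maximum norm, and it excludes the Hamiltonian $|\nabla u|$ of a control constrained to the unit ball. Hutzenthaler and Nguyen \cite[Thm.~1.1]{HN} showed that the restriction is real: for such a control problem, the error of the $n$-th MLP iterate grows faster than $d^{p}$ for every $p<n/2$. This leaves the question of whether any algorithm keeps the Monte Carlo rate under the Euclidean condition, and at what price in $d$.

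Our starting point is the taxonomy of SOC losses of Domingo-Enrich \cite{DE}. It places adjoint (path-wise) and REINFORCE (score function) gradients in one class, whose members have the same expectation and differ only in variance. MLP uses the REINFORCE member and pays a factor $d$ in variance at every Picard iteration. The adjoint member has no such factor, but it is discontinuous in its input when the Hamiltonian is not smooth. Since the expectations agree, the \emph{mean} of the adjoint member inherits the stability of REINFORCE. We turn this observation into an algorithm. Our contributions are as follows:
\begin{itemize}
\item We introduce an estimator for increments of a gradient field, and a nested adjoint estimator built on it (Section~\ref{sec:new}). Their errors do not depend on $d$.
\item We show that Euclidean-Lipschitz equations can be solved with $O(\varepsilon^{-2-\delta})$ first-order queries or $O(d\,\varepsilon^{-2-\delta})$ function values (Theorem~\ref{thm:upper}).
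\item We prove lower bounds with the same exponents in $d$ and $\varepsilon$ (Theorem~\ref{thm:lower}).
\end{itemize}

\paragraph{Related work}
MLP methods originate in \cite{EHJK,HJKNW} and build on multilevel Monte Carlo \cite{Heinrich,Giles}. Our outer recursion is of this type. Neufeld and Wu \cite[Thm.~3.3]{NW} analyze MLP under the Euclidean condition, and their error bound for the $n$-th iterate contains a factor $d^n$. The recent preprint \cite{Tract} announces polynomial tractability of gradient-dependent semilinear heat equations. We have not been able to consult its full text and use nothing from it. We claim no priority for polynomial tractability: our result is the value of the optimal exponents.

Several ingredients have precedents. Branching Brownian paths at geometric times appear in \cite{GHA}, random sample counts in multilevel schemes in \cite{RG}, and exponential weights in the Bayesian bootstrap \cite{Rubin}. Our increment estimator combines higher-order differences of noisy evaluations, as in \cite{PT}, with the use of the Ornstein--Uhlenbeck operator to isolate low Hermite degrees, as in \cite{DMN}. Like the lean adjoint of \cite{AM}, our algorithm never differentiates the feedback control. The lower bound follows the average-case method of Bakhvalov \cite{Bak}.

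\section{The Hamilton--Jacobi problem}

We consider the equation
\begin{equation}\label{eq:pde}
\partial_t u=\tfrac12\Delta u+H(t,x,Du)\quad\text{on }(0,1]\times\R^d,\qquad u(0,\cdot)=g,
\end{equation}
where $Df=(f,\partial_1f,\dots,\partial_df)$. The coordinates of $\R^{1+d}$ are numbered $0,\dots,d$. We identify $e\in\R^d$ with $(0,e)$, and $\Pi$ sets coordinate $0$ to zero. If $f$ takes values in $\R^{1+d}$, then $Df$ is the square matrix with the listed columns. It is symmetric when $f=D\psi$ for a smooth scalar function $\psi$.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|Y\|_2=(\E|Y|^2)^{1/2}$ and $\sd(Y)=\|Y-\E Y\|_2$. The letter $Z$ denotes a standard Gaussian vector in $\R^d$, and $P_\tau f(x)=\E f(x+\sqrt\tau Z)$.

\begin{assumption}\label{ass:data}
$H$ is measurable, $|g|\le1$, $|H(t,x,0)|\le1$, and
\[
|g(x)-g(x')|\le|x-x'|,\qquad |H(t,x,p)-H(t,x',p')|\le|x-x'|+L|p-p'|.
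\]
\end{assumption}

Other horizons and other bounds reduce to these by rescaling $t$, $x$ and $u$. Rescaling $u$ does not change $L$. The quantity to compute is $v=Du$, the unique bounded measurable solution of
\begin{equation}\label{eq:mild}
v(t)=DP_tg+\int_0^tDP_\tau h(t-\tau)\,d\tau,\qquad h(s,x):=H(s,x,v(s,x)).
\end{equation}
It exists and is bounded in terms of $L$ alone (Appendix~\ref{app:prelim}). For continuous $H$, it consists of the viscosity solution of \eqref{eq:pde} and its gradient \cite[Thm.~3.3]{NW}.

For example, controlling the drift of a Brownian motion within a set $\mathcal A$ contained in the ball of radius $L$, at running cost $f$, gives $H(t,x,p)=\inf_{b\in\mathcal A}\{b\cdot p+f(t,x,b)\}$ after time reversal. Isaacs Hamiltonians are also allowed. If a bound on $|\nabla u|$ is known, composing $H$ with a projection onto a ball covers quadratic Hamiltonians as well.

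A \emph{value query} returns $g(x)$ or $H(t,x,p)$. A \emph{first-order query} also returns the gradient in $x$, or in $(x,p)$, where it exists, and zero elsewhere. An \emph{operation} is an arithmetic operation, an elementary function, or a draw from a standard scalar distribution. Lemma~\ref{lem:oracle} reduces both kinds of queries to the following setting, which is in force in Section~\ref{sec:est}.

\begin{assumption}\label{ass:oracle}
Assumption~\ref{ass:data} holds with $|H(t,x,0)|\le2$, and $g$ and $H(t,\cdot,\cdot)$ are $C^1$. One oracle returns an unbiased estimate $\widehat{Dg}(x)$ of $Dg(x)$ with $\|\widehat{Dg}(x)\|_2\le2$. Another returns an unbiased estimate $(A,\beta)$ of $(D_xH,\nabla_pH)(t,x,p)$ with $\sd(A)\le2$ and $\|\beta\|_2\le L$.
\end{assumption}

\section{Gradient estimators for Hamilton--Jacobi equations}\label{sec:est}

We first review the classical estimators and then define the new ones. The guarantees stated in this section are proved in Appendix~\ref{app:guar}.

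\subsection{Existing estimators}

\paragraph{The adjoint and REINFORCE estimators}
For a Lipschitz scalar function $f$, Gaussian integration by parts gives
\begin{equation}\label{eq:class}
\nabla P_{r^2}f(y)=\E[\nabla f(y+rZ)]=\E[f(y+rZ)\,Z/r].
\end{equation}
This is the simplest instance of Class~I in \cite[Thm.~1]{DE}. The second moment of the last estimator is typically of order $d$, but its mean is small. Since $1,Z_1,\dots,Z_d$ are orthonormal, Bessel's inequality gives
\begin{equation}\label{eq:bessel}
|DP_{r^2}f|^2\le r^{-2}P_{r^2}|f|^2,\qquad 0<r\le1,
\end{equation}
for measurable $f$ of polynomial growth with values in any Euclidean space.

\paragraph{Jacobian estimators}
Applying the adjoint estimator to $H(s,x,V(x))$ requires the product $(DV)^{\top}\beta$ with $\beta=\nabla_pH$. If $V=P_{\rho^2}f$, then $DV(y)=\E[\Xi S^\top]$ with $\Xi=f(y+\rho Z)$ and $S=(1,Z/\rho)$. The natural estimator $S(\Xi\cdot\beta)$ again has variance of order $d$. When $DV$ is symmetric and $\beta$ is independent of $Z$, the estimator $\Xi(S\cdot\beta)$ has the same mean and no factor $d$. We must therefore keep the Jacobians of all our approximations almost symmetric.

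\subsection{New estimators}\label{sec:new}

Fix $a\in(0,1/8]$, let $c_a=(1-2^{-a})^{-1}$, and set
\begin{gather*}
m_i=2^{(1+4a)i},\qquad K=\lceil2/a\rceil,\qquad \kappa=(16c_a)^{-1/2},\\
I=(288c_a^2)^{1/(2a)},\qquad R=(2I)^{2/a},\qquad n_k=\lceil36c_aI^22^{(2+a)k}\rceil .
\end{gather*}
These choices give
\begin{equation}\label{eq:params}
\sum_{k\ge0}\frac{(2^kI)^2}{n_k}\le\frac1{36},\qquad
\sum_{k\ge0}\frac{2n_k}{(2^kI)^{2+2a}}\le\frac12,\qquad \frac{I}{R^{a/2}}=\frac12 .
\end{equation}
The analysis uses the weight $\omega(s)=s^{-1/2}e^{\lambda s}$, where $\lambda\ge1$ is chosen last. \emph{Until then, $C$ and $O(\cdot)$ denote constants that depend only on $L$ and $a$.} All draws and calls use fresh randomness unless we say otherwise.

By recursion on $l\ge0$ we define a procedure $\Root_l(s,r,y)$ that estimates $DP_{r^2}h(s)(y)$, for $s\in(0,1]$ and $0<r^2\le1/2$. We put $\Root_l=0$ for $l<0$.

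\paragraph{Samples and fields}
A sample of level $j$ at time $s$ first draws a \emph{lag} $\tau$ and is then evaluated at a point $U$. For $j=0$ the lag is $\tau=s$. For $j\ge1$ it has density $\pi_s(\tau)\propto\tau^{a/4-1}(s-\tau)^{-1/2}$ on $(0,s)$. The values are
\begin{align*}
\xi_0(s,\tau,U)&=\widehat{Dg}\big(U+\sqrt{s/2}\,Z\big),\\
\xi_j(s,\tau,U)&=\pi_s(\tau)^{-1}\,(\Root_{j-1}-\Root_{j-2})\big(s-\tau,\sqrt{\tau/2},U\big),\qquad j\ge1.
\end{align*}
Now fix $l$ and $s$, and omit them from the notation. We approximate $v(s)$ by the deterministic smooth field
\begin{equation}\label{eq:field}
V=\sum_{i=0}^lV_i,\qquad V_i(x)=\E\Big[\mathbf 1_{\tau\ge16^{-i}}\;\xi_{l-i}\big(s,\tau,x+\sqrt{\tau/2}\,Z\big)\Big].
\end{equation}
The cutoff ensures that the expensive terms, those with small index $i$, have no fine spatial structure. Errors are measured in the unit $\alpha=2^{-l}\omega(s)$. Put $\kappa_i=\kappa$ for $i<l$ and $\kappa_l=1$.

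\begin{definition}
Level $l$ is \emph{good} if, for every $s\in(0,1]$,
\begin{equation}\label{eq:G1}
\sup|V-v(s)|\le3\alpha,\qquad\sup|DV-(DV)^\top|\le\alpha,
\end{equation}
and there are bounds $\bar\xi_j(s,\tau)\ge\sup_U\|\xi_j(s,\tau,U)\|_2$ such that, for $0\le i\le l$,
\begin{equation}\label{eq:G2}
b_i:=\big\|\mathbf 1_{\tau\ge16^{-i}}\sqrt{2/\tau}\;\bar\xi_{l-i}(s,\tau)\big\|_2\le3\kappa_i2^{(1+a)i}\alpha .
\end{equation}
\end{definition}

\paragraph{The increment estimator}
A \emph{move} from radius $r$ to radius $r'<r$ sends $y$ to $y'=y+\sigma Z$, where $\sigma^2=r^2-r'^2$. We want the increment
\[
\Delta(y,y')=P_{r'^2}V(y')-P_{r^2}V(y).
\]
It is of order $r$, but subtracting two samples gives noise of order one. We recover the factor $r$ by sampling far along the line through $y$ and $y'$ and interpolating back.

Let $r'=r/R$, and let $\ell_0,\dots,\ell_K$ be the Lagrange polynomials for the nodes $0,1/K,\dots,1$. A \emph{probe of index $i$} draws a lag $\tau$ of level $l-i$, a uniform $\nu\in\{0,\dots,K\}$ and a standard Gaussian $Z'$. It sets
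\begin{gather*}
\rho^2=r^2+\tau/2,\qquad\varphi_0=\sigma/\rho,\qquad\chi=\max\{\varphi_0,2^{-ai-1}\},\qquad\varphi=\chi\nu/K,\\
w=(K+1)\big(\ell_\nu(\varphi_0/\chi)-\ell_\nu(0)\big),\qquad
U=y+\frac{\varphi}{\varphi_0}(y'-y)+\rho\sqrt{1-\varphi^2}\,Z',
\end{gather*}
and returns
\[
\Xi=\mathbf 1_{\tau\ge16^{-i}}\,w\,\xi_{l-i}(s,\tau,U),\qquad S=\Big(1,\frac{Z'}{\rho\sqrt{1-\varphi^2}}\Big).
\]
Given a \emph{tolerance} $\gamma\ge1$, call an index $i\le l$ \emph{active} if $m_i\ge\gamma$. For each active $i$, the procedure $\Inc(r,y,y',\gamma)$ draws two independent batches of probes, each of Poisson size with mean $N_i=(\kappa_im_i/\gamma)^2$. With an independent standard exponential weight $\eta$ for each probe, it returns
\[
q=\sum_{i\text{ active}}\frac1{N_i}\sum_{\text{first batch}}\eta\,\Xi,\qquad
\Gamma=\sum_{i\text{ active}}\frac1{N_i}\sum_{\text{second batch}}\Xi S^\top .
\]
The matrix $\Gamma$ is stored as a list of rank-one terms. The \emph{initial} version $\Inc_0(r,y)$ is the same procedure with $\gamma=1$, $w=1$, $\varphi=0$ and $U=y+\rho Z'$. Its target is $\Delta=P_{r^2}V(y)$, and it allows $r=0$.

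The analysis also uses two matrices that are never computed. They are built from the \emph{first} batches, with the same normalization: $J$ from the terms $\Xi S^\top$, and $J'$ from the terms $(\varphi/\varphi_0)\Xi S^\top$. For a function $f(y,y')$, write $\cD f=(f,(\nabla_y+\nabla_{y'})f)$.

\begin{proposition}\label{prop:inc}
Let level $l$ be good. Let $e\in\R^d$ be a unit vector. Let $\beta\in\R^{1+d}$ be conditionally independent of $\Gamma$ given $y'$, with $\E[|\beta|^2\mid y']\le1$. Then, averaging also over $y'$,
\begin{align}
\|q-\Delta\|_2&\le C\gamma\alpha\,r,\label{eq:incA}\\
\|J'e-(\nabla_{y'}\Delta)e\|_2&\le C\gamma\alpha,\label{eq:incB}\\
\|(J-\cD\Delta)e\|_2+\|(\Gamma-\cD\Delta)\beta\|_2&\le C\gamma\alpha\,r^{a/2}.\label{eq:incC}
\end{align}
If $\gamma>m_l$, so that $q,\Gamma,J,J'$ vanish, these bounds also hold for a move with $r'=0$. For $\Inc_0$, the left sides of \eqref{eq:incA} and \eqref{eq:incC} are at most $C\alpha$.
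\end{proposition}

\paragraph{The nested adjoint estimator}
The procedure $\Grad$ receives an estimate $Q$ of $P_{r^2}V(y)$. It updates $Q$ along a branching sequence of shrinking moves, queries $H$ at the leaves, and propagates the derivatives back. Every branching is a multilevel sum over tolerances.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1.} The procedures at level $l$ and time $s$.

\medskip
$\Grad(r,y,Q,\gamma)$ returns a pair $(A,\beta)$.
\begin{enumerate}
\item If $\gamma>m_l$, return the output of the oracle for $H$ at $(s,y+rZ,Q)$.
\item Otherwise let $\gamma_k=2^kI\gamma$, and let $k^*$ be the least $k\ge0$ with $\gamma_k>m_l$.
\item For $k=0,\dots,k^*$, average $n_k$ independent copies of
\[
\Step(y',\gamma_k)-\mathbf 1_{k<k^*}\Step(y',\gamma_{k+1}).
\]
The two terms of a copy share one move $y\to y'$ to radius $r/R$. Return the sum of the averages.
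\end{enumerate}
$\Step(y',\gamma')$ computes $(q,\Gamma)=\Inc(r,y,y',\gamma')$ and $(A',\beta')=\Grad(r/R,y',Q+q,\gamma')$. It returns $(A'+\Pi\Gamma\beta',\beta')$.

\medskip
$\Root_l(s,r,y)$ computes $(q,\Gamma)=\Inc_0(r,y)$ and $(A,\beta)=\Grad(r,y,q,1)$. It returns $A+\Pi\Gamma\beta$.
\end{minipage}}
\end{center}

The error already present in $Q$ is treated as a constant shift of $V$. Define
\[
\Phi(r,y,\zeta)=DP_{r^2}\big[H(s,\cdot,V(\cdot)+\zeta)\big](y).
\]
Although $\nabla_pH$ has no uniform modulus of continuity, the REINFORCE bound \eqref{eq:bessel} gives
\begin{equation}\label{eq:shift}
|\Phi(r,y,\zeta)-\Phi(r,y,\zeta')|\le L|\zeta-\zeta'|/r .
\end{equation}

\begin{proposition}\label{prop:grad}
Let level $l$ be good and $\gamma\ge1$. Let $(A,\beta)=\Grad(r,y,Q,\gamma)$ and $\zeta=Q-P_{r^2}V(y)$, and put $\tilde A=A+\Pi\,DP_{r^2}V(y)\,\beta$. Then
\[
\|\beta\|_2\le2L,\qquad\|\tilde A-\Phi(r,y,\zeta)\|_2\le C\gamma\alpha .
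\]
\end{proposition}

\paragraph{The root estimator}
The output of $\Root_l$ has error $O(\alpha/r)$. Its mean is within $O(\alpha)$ of an exact derivative, without the factor $1/r$. This gain preserves the symmetry condition in \eqref{eq:G1} from one level to the next.

\begin{proposition}\label{prop:root}
There is $C_*=C_*(L,a)$ such that, if $l<0$ or level $l$ is good,
\begin{equation}\label{eq:R1}
\|\Root_l(s,r,y)-DP_{r^2}h(s)(y)\|_2\le C_*2^{-l}\omega(s)/r .
\end{equation}
Moreover, for each $s$ and $r$ there is a bounded Lipschitz scalar function $\Psi$ with
\begin{equation}\label{eq:R2}
|\E\,\Root_l(s,r,y)-D\Psi(y)|\le C_*2^{-l}\omega(s)\quad\text{for almost every }y.
\end{equation}
\end{proposition}

\begin{proposition}\label{prop:good}
If $\lambda$ is large enough in terms of $L$ and $a$, then every level is good.
\end{proposition}

\section{The complexity of Hamilton--Jacobi equations}

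The following results are proved in Appendix~\ref{app:main}.

\begin{theorem}[Upper bound]\label{thm:upper}
For all $L,\delta>0$ there is a constant $C$ with the following property. For all $d\ge1$, $x\in\R^d$ and $\varepsilon\in(0,1)$, and all data satisfying Assumption~\ref{ass:data}, a randomized algorithm returns $\hat v$ with
\[
\big\|\hat v-(u,\nabla u)(1,x)\big\|_2\le\varepsilon .
\]
In expectation it uses at most $Cd\,\varepsilon^{-2-\delta}$ operations, together with either at most $C\varepsilon^{-2-\delta}$ first-order queries or at most $Cd\,\varepsilon^{-2-\delta}$ value queries.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\varepsilon\in(0,c)$, $d\ge4\log_2(1/\varepsilon)$ and $H=0$. Suppose that an adaptive randomized algorithm computes $\nabla u(1,0)$ with root mean square error at most $\varepsilon$ for every $g$ satisfying Assumption~\ref{ass:data}. Then for some such $g$ it makes at least $c\,\varepsilon^{-2}/\log^2(1/\varepsilon)$ first-order queries in expectation. If it uses only value queries, the bound is $c\,d\,\varepsilon^{-2}/\log^2(1/\varepsilon)$.
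\end{theorem}

\begin{corollary}[Unbounded data]\label{cor:unb}
Replace the two boundedness conditions in Assumption~\ref{ass:data} by $|g(0)|\le1$ and $|H(t,0,0)|\le1$, and let $v$ be the solution of \eqref{eq:mild} of linear growth. Then Theorem~\ref{thm:upper} holds at $x=0$ with all costs multiplied by $d^{1+\delta}$.
\end{corollary}

By rescaling $u$, the corollary allows the size of the data and their Lipschitz constants in $x$ to grow polynomially in $d$. It therefore gives the cost $d^{O(1)}\varepsilon^{-2-\delta}$ of \cite[Thm.~1.1]{HJK} under the weaker Euclidean condition, and it covers the example of \cite{HN}. Table~\ref{tab:summary} summarizes the comparison.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Method & Norm on the gradient & Cost\\
\midrule
MLP \cite{HJK} & maximum & $d^{O(1)}\varepsilon^{-2-\delta}$\\
MLP \cite{HN} & Euclidean & curse of dimensionality\\
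Algorithm 1, value queries & Euclidean & $O(d\,\varepsilon^{-2-\delta})$ queries\\
Any algorithm, value queries & Euclidean & $\Omega(d\,\varepsilon^{-2}/\log^2(1/\varepsilon))$ queries\\
Algorithm 1, first-order queries & Euclidean & $O(\varepsilon^{-2-\delta})$ queries\\
Any algorithm, first-order queries & Euclidean & $\Omega(\varepsilon^{-2}/\log^2(1/\varepsilon))$ queries\\
\bottomrule
\end{tabular}
\caption{Cost of computing $(u,\nabla u)$ at one point. The last four rows refer to Assumption~\ref{ass:data}, and the lower bounds require $d\ge4\log_2(1/\varepsilon)$.}
\label{tab:summary}
\end{table}

\section{Conclusion}

A Euclidean-Lipschitz nonlinearity does not change the complexity exponents of the heat equation, in either the dimension or the accuracy. The result concerns exponents only: the constant in Theorem~\ref{thm:upper} grows very quickly with $L$ and $1/\delta$, and we make no claim of practical efficiency. The lower bound concerns the gradient, and we do not know whether the factor $d$ is needed to compute the value alone from value queries. State-dependent and controlled diffusion coefficients are not covered.

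\appendix

\section{Preliminaries}\label{app:prelim}

We use two classical facts about functions with values in a Euclidean space. The Gaussian Poincar\'e inequality gives $\sd(f(y+\sigma Z))\le\sigma\sup|\nabla f|$. Next, let $F=\sum_nF_n$ be the expansion of $F\in L^2(\mathcal N(0,\mathrm{Id}))$ by Hermite degree. Then $\|\nabla F_n(Z)\|_2=\sqrt n\,\|F_n(Z)\|_2$, and Mehler's formula reads
\begin{equation}\label{eq:mehler}
\E\big[F\big(\varphi Z+\sqrt{1-\varphi^2}\,Z'\big)\mid Z\big]=\sum_{n\ge0}\varphi^nF_n(Z),\qquad0\le\varphi<1 .
\end{equation}

The inequality $e^{-\lambda\tau}\le(\lambda\tau)^{-a/8}$ and a Beta integral give
\begin{equation}\label{eq:volterra}
\int_0^s\tau^{a/4-1}\omega(s-\tau)\,d\tau\le C\lambda^{-a/8}\omega(s),\qquad0<s\le1 .
\end{equation}
The same bound holds for the smaller kernels $\tau^{-3/4}$ and $\tau^{-1/2}$.

By \eqref{eq:bessel}, the right side of \eqref{eq:mild} is a contraction for the norm $\sup_{t,x}e^{-\lambda_0t}|v(t,x)|$ when $\lambda_0=\lambda_0(L)$ is large. Since $|DP_tg|\le2$, the solution exists, is unique, and satisfies $|v|+|h|\le C$. For data of linear growth, existence and uniqueness follow in the same way with the additional weight $(1+|x|)^{-1}$.

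\begin{lemma}[Stability]\label{lem:stab}
Let $v,\tilde v$ solve \eqref{eq:mild} for data $(g,H)$ and $(\tilde g,\tilde H)$. Suppose that data and solutions have at most linear growth, and that $H,\tilde H$ are $L$-Lipschitz in $p$. Put $X_t=x+\sqrt{1-t}\,Z$. If $\|(g-\tilde g)(X_0)\|_2\le\epsilon$ and $\|\sup_p|H-\tilde H|(t,X_t,p)\|_2\le\epsilon$ for all $t$, then $|v-\tilde v|(1,x)\le C\epsilon$.
\end{lemma}
\begin{proof}
Let $f(t)=\|(v-\tilde v)(t,X_t)\|_2$, a bounded function. By \eqref{eq:bessel} and the semigroup property,
\[
f(t)\le\epsilon t^{-1/2}+\int_0^t\tau^{-1/2}\big(\epsilon+Lf(t-\tau)\big)\,d\tau .
\]
Apply \eqref{eq:volterra} with an auxiliary value of $\lambda$, large in terms of $L$ and $a$. This gives $\sup f/\omega\le3\epsilon+\frac12\sup f/\omega$.
\end{proof}

\begin{lemma}[Oracles]\label{lem:oracle}
Let Assumption~\ref{ass:data} hold and let $\varepsilon\in(0,1)$. There are data satisfying Assumption~\ref{ass:oracle} whose solution is within $\varepsilon/2$ of $v$ at time $1$. One oracle call costs $O(d)$ operations and either one first-order query or $O(d)$ value queries.
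\end{lemma}
\begin{proof}
Write $z=(x,p)$, and let $W$ be uniform on $[-1,1]^{2d+1}$. Replace $H$ by $\E H(t,z+\vartheta W)$, and smooth $g$ in the same way. The new data are $C^1$, have the same Lipschitz constants, and differ from the old ones by at most $\vartheta(1+L)\sqrt{d+1}$. Choose $\vartheta$ so that this is at most $1$ and Lemma~\ref{lem:stab} gives an error of at most $\varepsilon/2$.

A first-order query at $z+\vartheta W$ is then an admissible oracle, by Rademacher's theorem. With value queries, replace $\partial_kH(t,z+\vartheta W)$ by its conditional expectation given all coordinates of $W$ other than $W_k$. This is the difference quotient between $W_k=1$ and $W_k=-1$. It has the same mean and no larger second moment. The oracle for $g$ is obtained likewise.
\end{proof}

The next lemma converts a REINFORCE derivative into a path-wise one, although the samples need not be differentiable in their location. It is the reason for the exponential weights in $\Inc$.

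\begin{lemma}[Exchange of estimators]\label{lem:exchange}
Let $\psi:\R\times\R^{1+d}\to\R$ be $C^1$ and Lipschitz. For $k=1,\dots,n$, let $\eta_k$ be standard exponential, $Z_k$ standard Gaussian, and $F_k$ a measurable random field with $\sup_U\|F_k(U)\|_2<\infty$, all independent. Fix $u_k,e_k\in\R^d$ and $\sigma_k>0$. Put $\Xi_k(t)=F_k(u_k+te_k+\sigma_kZ_k)$ and $q(t)=\sum_k\eta_k\Xi_k(t)$. Then
\[
\frac d{dt}\E\,\psi(t,q(t))=\E\Big[\partial_t\psi(t,q(t))+\nabla_q\psi(t,q(t))\cdot\sum_k\Xi_k(t)\,\frac{Z_k\cdot e_k}{\sigma_k}\Big].
\]
\end{lemma}
\begin{proof}
Write the expectation as an integral against the Gaussian densities of the points $u_k+te_k+\sigma_kZ_k$. By dominated convergence, its derivative is
\[
\E\,\partial_t\psi+\sum_k\E\big[\psi\;Z_k\cdot e_k/\sigma_k\big].
\]
In the $k$-th term we may subtract from $\psi$ its value at $\eta_k=0$, since that value is independent of $Z_k$. Now integrate in $\eta_k$, using the identity $\E[f(\eta_k)-f(0)]=\E f'(\eta_k)$ for Lipschitz $f$.
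\end{proof}

\section{Theoretical guarantees of the new estimators}\label{app:guar}

\subsection{Proof of Proposition~\ref{prop:inc}: the increment estimator}

Let $t_i=2^{-2ai}\gamma\alpha$. We show that index $i$ contributes at most
\begin{equation}\label{eq:three}
Ct_i\,r,\qquad Ct_i,\qquad Ct_i\min\{1,4^ir\}
\end{equation}
to the left sides of \eqref{eq:incA}, \eqref{eq:incB} and \eqref{eq:incC}, respectively. Since $\min\{1,4^ir\}\le2^{ai}r^{a/2}$, summing over $i$ proves the three bounds.

Let $\bar q(y,y')=\E[q\mid y']$. The center of the Gaussian point $U$ moves at speed $1$ when $y$ and $y'$ are translated together, and at speed $\varphi/\varphi_0$ when only $y'$ moves. Hence
\[
\E[\Gamma\mid y']=\E[J\mid y']=\cD\bar q,\qquad\E[J'e\mid y']=(\nabla_{y'}\bar q)e .
\]
We bound separately the fluctuations around these means and the bias $\bar q-\Delta$. The derivatives of the bias are bounded in Frobenius norm, so $\beta$ may depend on $y'$. On the event $\tau\ge16^{-i}$ we use
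\begin{equation}\label{eq:rho}
1\le1/\rho\le\sqrt{2/\tau},\qquad\varphi_0\le r/\rho\le\sqrt2\min\{1,4^ir\}.
\end{equation}

\emph{Fluctuation of an active index.}
The $\ell_\nu$ are Lipschitz on $[0,1]$, so $|w|\le C\varphi_0/\chi$. Therefore $|w|\le C2^{ai}r/\rho$ and $|w|\varphi/\varphi_0\le C$. We also have $1-\varphi^2\ge\min\{3/4,1-\sigma^2/r^2\}=R^{-2}$. Thus $\E[(S\cdot e)^2\mid\tau,\nu]\le R^2/\rho^2$ for every unit $e\in\R^{1+d}$. Conditionally on $y'$, these facts give
\begin{equation}\label{eq:probe}
\begin{gathered}
\|\eta\,\Xi\|_2\le C2^{ai}b_i\,r,\qquad\|(\varphi/\varphi_0)\,\Xi\,(S\cdot e)\|_2\le Cb_i,\\
\|\Xi\,(S\cdot e)\|_2\le C2^{ai}b_i\min\{1,4^ir\}.
\end{gathered}
\end{equation}
A Poisson sum with mean size $N_i$, divided by $N_i$, has variance $N_i^{-1}$ times the second moment of one term. By \eqref{eq:G2}, $2^{ai}b_i/\sqrt{N_i}\le3t_i$. This gives \eqref{eq:three}. For $\Gamma\beta$, condition first on $y'$ and $\beta$.

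\emph{Bias of an active index.}
Fix $\tau\ge16^{-i}$ and let $f(U)=\E\,\xi_{l-i}(s,\tau,U)$, so that $|f|\le\bar\xi:=\bar\xi_{l-i}(s,\tau)$. Apply \eqref{eq:mehler} to $F(z)=f(y+\rho z)$. Since $(\varphi/\varphi_0)(y'-y)=\rho\varphi Z$, the mean of $f(U)$ given $Z$ and $\nu$ is
\[
\Lambda(\varphi)=P_{\rho^2(1-\varphi^2)}f(y+\rho\varphi Z)=\sum_n\varphi^nF_n(Z).
\]
Its derivatives are
\[
\nabla_{y'}\Lambda(\varphi)=\sigma^{-1}\sum_n\varphi^n\nabla F_n(Z),\qquad
(\nabla_y+\nabla_{y'})\Lambda(\varphi)=\rho^{-1}\sum_n\varphi^n\nabla F_{n+1}(Z).
\]
This lag contributes $\Lambda(\varphi_0)-\Lambda(0)$ to $\Delta$ and $\E_\nu[w\Lambda(\varphi)]$ to $\bar q$. The bias and its derivatives are therefore the three series above with $\varphi^n$ replaced by
\[
\mu_n=\E_\nu[w\varphi^n]-\mathbf 1_{n\ge1}\varphi_0^n .
\]
If $\chi=\varphi_0$, then $0$ and $\varphi_0$ are interpolation nodes and every $\mu_n$ vanishes. Otherwise $\chi=2^{-ai-1}$. Interpolation is exact for $n\le K$, and $|\mu_n|\le C\varphi_0\chi^{n-1}$ for $n>K$. Consequently
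\[
\sum_n\sqrt{n+1}\,|\mu_n|\le C\varphi_0\chi^K\le C\varphi_04^{-i}.
\]
The three series thus have $L^2$ norms at most $C4^{-i}\bar\xi$ times $\varphi_0$, $1/\rho$ and $\varphi_0/\rho$, respectively. Averaging over $\tau$ and using \eqref{eq:rho} gives \eqref{eq:three}, because $4^{-i}b_i\le3t_i$. Column $0$ of $\cD(\bar q-\Delta)$ is covered by the first bound, since $r\le\min\{1,4^ir\}$.

\emph{An inactive index.}
By \eqref{eq:bessel}, applied once and twice,
\begin{equation}\label{eq:Vi}
|DV_i|\le b_i,\qquad|\nabla^2V_i|\le C4^ib_i .
\end{equation}
The error is minus the centered variable $P_{r'^2}V_i(y')-P_{r^2}V_i(y)$. By the Poincar\'e inequality, its norm is at most $b_ir$. Its $y'$-derivative is at most $b_i$. Its derivative under joint translation is the same centered variable with $\nabla V_i$ in place of $V_i$, and has norm at most $Cb_i\min\{1,4^ir\}$. Since $m_i<\gamma$, we have $b_i\le3t_i$. This argument allows $r'=0$.

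For $\Inc_0$, all indices are active and there is no bias. One probe satisfies $\|\eta\,\Xi\|_2+\|\Xi(S\cdot e)\|_2\le Cb_i$, so the errors are at most $C\sum_ib_i/\sqrt{N_i}\le C\alpha$. \qed

\subsection{Proof of Proposition~\ref{prop:grad}: the nested adjoint estimator}

\emph{Step 1: the mean is that of a single chain.}
The multilevel sum telescopes, so $\E\,\Grad(r,y,Q,\gamma)=\E\,\Step(y',I\gamma)$ when $\gamma\le m_l$. Let $N\ge1$ be the least integer with $I^{N-1}\gamma>m_l$. Consider a chain of moves
\[
y=y_0\to y_1\to\dots\to y_N=X,\qquad r_n=rR^{-n}\ \ (n<N),\qquad r_N=0 .
\]
Move $n$ has tolerance $I^n\gamma$ and produces $q_n,\Gamma_n,J_n,J_n'$, with target $\Delta_n$. The last move has no active index. Put $Q_N=Q+\sum_nq_n$. Below, $H$ and its derivatives are evaluated at $(s,X,Q_N)$ unless we indicate otherwise. Iterating the telescoping identity gives
\[
\E\beta=\E\nabla_pH,\qquad\E A=\E\Big[D_xH+\Pi\sum_n\Gamma_n\nabla_pH\Big].
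\]
The targets also telescope:
\begin{equation}\label{eq:tele}
P_{r^2}V(y)+\sum_n\Delta_n=V(X),\qquad DP_{r^2}V(y)+\sum_n\cD\Delta_n=DV(X).
\end{equation}
By \eqref{eq:params}, $\sum_nI^nr_{n-1}^{a/2}\le2I$ and $\sum_nI^nr_{n-1}\le2Ir$. So the bounds of Proposition~\ref{prop:inc} can be summed along the chain. From \eqref{eq:incA},
\begin{equation}\label{eq:QN}
\|Q_N-V(X)-\zeta\|_2\le C\gamma\alpha\,r .
\end{equation}
The vector $\nabla_pH$ is bounded by $L$, and it is conditionally independent of $\Gamma_n$ given $y_{n-1}$ and $y_n$. By \eqref{eq:incC}, \eqref{eq:tele} and the symmetry bound in \eqref{eq:G1},
\begin{equation}\label{eq:meanA}
\E\tilde A=\E\big[D_xH+\Pi\,DV(X)^\top\nabla_pH\big]+O(\gamma\alpha).
\end{equation}

\emph{Step 2: the bias.}
Coordinate $0$ of the expectation on the right of \eqref{eq:meanA} is $\E H$. By \eqref{eq:QN}, it is within $C\gamma\alpha$ of coordinate $0$ of $\Phi(r,y,\zeta)$. Its component along a unit vector $e\in\R^d$ is
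\[
T_e=\E\big[\nabla_xH\cdot e+\nabla_pH\cdot\partial_eV(X)\big].
\]
Write $y_1=y+\sigma_1Z_1$, where $\sigma_1\ge r/2$. Translate $y_1,\dots,y_N$ by $te$ while keeping $y_0$ fixed, and differentiate $\E H$ at $t=0$ in two ways.

The first way is \eqref{eq:class} in the variable $Z_1$. The second is Lemma~\ref{lem:exchange}, applied conditionally on the Gaussian steps of the chain, the batch sizes, the lags and the nodes $\nu$. The estimates behind \eqref{eq:probe} are uniform in the positions, so the conditional derivative has an integrable bound and the conditioning can be removed. We obtain
\[
\sigma_1^{-1}\E[H\;Z_1\cdot e]=\E\Big[\nabla_xH\cdot e+\nabla_pH\cdot\Big(J_1'e+\sum_{n\ge2}J_ne\Big)\Big].
\]
We have $(\nabla_{y'}\Delta_1)e+\sum_{n\ge2}(\cD\Delta_n)e=\partial_eV(X)$. By \eqref{eq:incB} and \eqref{eq:incC}, the right side is therefore $T_e+O(\gamma\alpha)$. By \eqref{eq:QN} and the Cauchy--Schwarz inequality, the left side is
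\[
\sigma_1^{-1}\E\big[H(s,X,V(X)+\zeta)\,Z_1\cdot e\big]+O(\gamma\alpha)=\Phi(r,y,\zeta)\cdot e+O(\gamma\alpha).
\]
The constants do not depend on $e$, so
\begin{equation}\label{eq:bias}
|\E\tilde A-\Phi(r,y,\zeta)|\le C\gamma\alpha .
\end{equation}

\emph{Step 3: the variance.}
We prove that $\|\beta\|_2\le2L$ and $\sd(\tilde A)\le C_1\gamma\alpha$, uniformly in $(r,y,Q)$, by induction on the depth of the recursion. By \eqref{eq:Vi} and \eqref{eq:G2}, $|DV|\le Cm_l\alpha$. Also $m_l\alpha\ge\omega(s)\ge1$. If $\gamma>m_l$, then $\|\beta\|_2\le L$, and $\sd(A)\le4$ by the Poincar\'e inequality. So the claim holds in this case once $C_1$ is large.

Let $\gamma\le m_l$ and $r'=r/R$. Each copy in the multilevel sum has a second component of norm at most $4L$. Hence $\sd(\beta)^2\le16L^2\sum_k1/n_k\le L^2$. Since $|\E\beta|\le L$ by Step~1, we get $\|\beta\|_2\le2L$.

The vector $\tilde A$ is the same multilevel sum applied to
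\[
Y(\gamma')=A'+\Pi\big(\Gamma+DP_{r^2}V(y)\big)\beta'=\tilde A'+\Pi(\Gamma-\cD\Delta)\beta' .
\]
Here $\tilde A'$ belongs to the inner call, whose shift is $\zeta'=\zeta+q-\Delta$. Apply the induction hypothesis and \eqref{eq:bias} to $\tilde A'$, the bound \eqref{eq:incC} to the last term, and \eqref{eq:shift} with \eqref{eq:incA} to the change of shift. This gives
\[
\|Y(\gamma')-\Phi(r',y',\zeta)\|_2\le(C_1+C_2)\gamma'\alpha,
\]
where $C_2$ does not depend on $C_1$. The function $H(s,\cdot,V(\cdot)+\zeta)$ is $Cm_l\alpha$-Lipschitz. After enlarging $C_2$, we therefore also have $\sd(\Phi(r',y',\zeta))\le C_2\gamma_{k^*}\alpha$.

Take $C_1\ge C_2$. For $k<k^*$, the two terms of a copy share $y'$, so $\Phi(r',y',\zeta)$ cancels. For $k=k^*$, we use the bound on its standard deviation. In both cases a copy has standard deviation at most $6C_1\gamma_k\alpha$. By independence and \eqref{eq:params},
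\[
\sd(\tilde A)^2\le36C_1^2\gamma^2\alpha^2\sum_k\frac{(2^kI)^2}{n_k}\le C_1^2\gamma^2\alpha^2 .
\]
Together with \eqref{eq:bias}, this proves the proposition. \qed

\subsection{Proof of Proposition~\ref{prop:root}: the root estimator}

For $l<0$, take $\Psi=0$ and use \eqref{eq:bessel} with $|h|\le C$. Now let level $l$ be good, and let $(q_0,\Gamma_0)$ be the output of $\Inc_0$. Then
\[
\Root_l=\tilde A+\Pi\big(\Gamma_0-DP_{r^2}V(y)\big)\beta,\qquad\zeta=q_0-P_{r^2}V(y).
\]
Propositions~\ref{prop:inc} and~\ref{prop:grad} give $\|\zeta\|_2\le C\alpha$ and $\|\Root_l-\Phi(r,y,\zeta)\|_2\le C\alpha$. By \eqref{eq:bessel} and \eqref{eq:G1},
\[
|\Phi(r,y,\zeta)-DP_{r^2}h(s)(y)|\le L(|\zeta|+3\alpha)/r .
\]
This proves \eqref{eq:R1}.

For \eqref{eq:R2}, take the chain of Step~1 with $\gamma=1$ and $Q=q_0$, and set $\Psi(y)=\E H(s,X,Q_N)$. This function is bounded, and it equals coordinate $0$ of $\E\,\Root_l$. By \eqref{eq:meanA} and the bound on $\Gamma_0$, we have $\E\,\Root_l\cdot e=T_e+O(\alpha)$ for unit $e\in\R^d$, where $T_e$ is now averaged over $q_0$ too.

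Translate the whole chain, including $y_0$. Lemma~\ref{lem:exchange}, used as in Step~2, shows that $\Psi$ is Lipschitz and that
\[
\partial_e\Psi(y)=\E\Big[\nabla_xH\cdot e+\nabla_pH\cdot\sum_{n\ge0}J_ne\Big]=T_e+O(\alpha).
\]
The last equality follows from Proposition~\ref{prop:inc} and \eqref{eq:tele}. \qed

\subsection{Proof of Proposition~\ref{prop:good}: every level is good}

We argue by induction on $l$. Suppose that \eqref{eq:R1} and \eqref{eq:R2} hold at all levels below $l$. For $l=0$ this is the case of negative levels in Proposition~\ref{prop:root}.

\emph{Proof of \eqref{eq:G2}.}
For $i=l$, take $\bar\xi_0=2$. Then $b_l\le\sqrt{8/s}\le3\omega(s)=3\cdot2^l\alpha$. For $j=l-i\ge1$, \eqref{eq:R1} allows the choice
\[
\bar\xi_j(s,\tau)=6C_*2^{-j}\sqrt{2/\tau}\;\omega(s-\tau)/\pi_s(\tau).
\]
We have $1/\pi_s(\tau)\le Cs^{-1/2}\tau^{1-a/4}(s-\tau)^{1/2}$, and $\tau^{-a/2}\le4^{ai}$ when $\tau\ge16^{-i}$. By \eqref{eq:volterra},
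\[
b_i^2\le C\,4^{-j}4^{ai}\,\omega(s)\int_0^s\tau^{a/4-1}\omega(s-\tau)\,d\tau\le C\lambda^{-a/8}\,4^{(1+a)i}\alpha^2 .
\]
This gives \eqref{eq:G2} once $C\lambda^{-a/8}\le9\kappa^2$.

\emph{Proof of \eqref{eq:G1}.}
Let $i(\tau)$ be the least $i\ge0$ with $16^{-i}\le\tau$, and let $k(\tau)=l-1-i(\tau)$. Then $2^{-k(\tau)}\le4\cdot2^{-l}\tau^{-1/4}$. For a fixed lag, the levels in \eqref{eq:field} telescope:
\[
V=\mathbf 1_{s\ge16^{-l}}DP_sg+\int_0^sP_{\tau/2}G_\tau\,d\tau,\qquad
G_\tau=\E\,\Root_{k(\tau)}\big(s-\tau,\sqrt{\tau/2},\cdot\big).
\]
If $s<16^{-l}$, then $\alpha\ge1$, so the missing term satisfies $|DP_sg|\le2\alpha$. Comparing with \eqref{eq:mild} and using \eqref{eq:R1},
\[
|V-v(s)|\le2\alpha+C2^{-l}\int_0^s\tau^{-3/4}\omega(s-\tau)\,d\tau\le(2+C\lambda^{-a/8})\alpha .
\]
The integrand $G_\tau$ vanishes for $\tau<16^{-l}$, so we may differentiate under the integral. Let $\Psi_\tau$ be the function in \eqref{eq:R2} for $G_\tau$. The matrices $DDP_sg$ and $DP_{\tau/2}D\Psi_\tau=DDP_{\tau/2}\Psi_\tau$ are symmetric. Applying \eqref{eq:bessel} to $G_\tau-D\Psi_\tau$ gives
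\[
|DV-(DV)^\top|\le C2^{-l}\int_0^s\tau^{-3/4}\omega(s-\tau)\,d\tau\le C\lambda^{-a/8}\alpha .
\]
No constant above depends on $l$, $d$ or $\lambda$. Hence one choice of $\lambda=\lambda(L,a)$ makes level $l$ good, and Proposition~\ref{prop:root} continues the induction. \qed

\section{Proofs of the complexity bounds}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:upper}}

Take $a=\min\{\delta/12,1/8\}$ and fix $\lambda$ as in Proposition~\ref{prop:good}. By Lemma~\ref{lem:oracle}, it suffices to reach accuracy $\varepsilon/2$ under Assumption~\ref{ass:oracle}. Let $\hat v$ be the vector $q$ returned by $\Inc_0(0,x)$ at level $l$ and time $s=1$. By Proposition~\ref{prop:inc} and \eqref{eq:G1},
\[
\|\hat v-v(1,x)\|_2\le C2^{-l}e^\lambda .
\]
So a level with $2^l\le C/\varepsilon$ is enough.

We count cost in units of one oracle call plus $O(d)$ operations. Consider the calls of $\Grad$ made by one call of $\Root_l$, excluding those made inside probes. A call with tolerance $\gamma$ makes at most $2n_k$ direct calls with tolerance $2^kI\gamma$. By \eqref{eq:params}, the sum of $\gamma^{-2-2a}$ over one generation of calls is at most half the sum over the previous generation. Hence
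\begin{equation}\label{eq:kraft}
\sum_{\text{calls}}\gamma^{-2-2a}\le2 .
\end{equation}
Every tolerance is at most $Im_l$, so there are at most $2(Im_l)^{2+2a}$ calls. Each is preceded by one call of $\Inc$ or $\Inc_0$ with the same tolerance. By \eqref{eq:kraft}, the expected number of probes of index $i$ is
\[
2\sum_{\text{calls with }\gamma\le m_i}\frac{\kappa_i^2m_i^2}{\gamma^2}\le4\kappa_i^2m_i^{2+2a}\le4\kappa_i^2\,2^{(2+11a)i}.
\]
Drawing the batch sizes takes $O(l+1)$ operations per call. Apart from its calls of $\Root$, a probe costs $O(1)$ units, including its share of the product $\Gamma\beta$.

Let $\mathcal C_l$ be the supremum, over all arguments, of the expected cost of $\Root_l$, with $\mathcal C_l=0$ for $l<0$. We have shown that
\[
\mathcal C_l\le C_0\,2^{(2+12a)l}+4\kappa^2\sum_{i<l}2^{(2+11a)i}\,(\mathcal C_{l-i-1}+\mathcal C_{l-i-2})
\]
with $C_0=C_0(a)$. Since $8\kappa^2c_a=1/2$, induction gives $\mathcal C_l\le2C_0\,2^{(2+12a)l}$. The same right side bounds the cost of $\hat v$, which is therefore at most $C\varepsilon^{-2-\delta}$ units. Lemma~\ref{lem:oracle} converts units into queries and operations. \qed

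\subsection{Proof of Theorem~\ref{thm:lower}}

Let $k$ be the largest integer with $2^k(k+1)^2\le1/(8\varepsilon^2)$. For small $\varepsilon$ we have $1\le k\le d/2$ and $2^k\ge c'\varepsilon^{-2}/\log^2(1/\varepsilon)$, with $c'$ absolute. Write $x=(x',x'')\in\R^k\times\R^n$, where $n=d-k$. For each orthant $o$ of $\R^k$, draw an independent uniform unit vector $\theta_o\in\R^n$. For $x'$ in the orthant $o$, define
\[
f(x')=\min\Big\{1,\big(\min_i|x_i'|-\vartheta\big)_+\Big\},\qquad
g(x)=\max\big\{-f(x'),\min\{f(x'),\theta_o\cdot x''\}\big\}.
\]
The function $g$ vanishes near the boundaries of the orthants and satisfies Assumption~\ref{ass:data}. Moreover,
\[
\nabla_{x''}u(1,0)=\E\,\nabla_{x''}g(Z)=p_k2^{-k}\sum_o\theta_o,\qquad p_k=\mathbb P\big(|Z_0|<f(Z_1,\dots,Z_k)\big),
\]
where $Z_0,\dots,Z_k$ are independent standard Gaussians. By symmetry, $p_k$ tends to $\mathbb P(\min_{0\le i\le k}|Z_i|<1)/(k+1)$ as $\vartheta\to0$. Fix $\vartheta>0$ with $p_k\ge1/(2(k+1))$.

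We strengthen the oracles. A first-order query in orthant $o$ reveals $\theta_o$, and a value query reveals $\theta_o\cdot x''$. Let $\theta_o^\parallel$ be the projection of $\theta_o$ onto the revealed directions. Given the transcript and the random seed of the algorithm, the $\theta_o$ are independent. Each is uniform on the sphere of unit vectors with that projection, so it has variance $1-|\theta_o^\parallel|^2$. The mean square error, averaged over $g$, is thus at least
\[
p_k^2\,4^{-k}(2^k-M),\qquad M=\E\sum_o|\theta_o^\parallel|^2 .
\]
Since $p_k^22^{-k-1}\ge\varepsilon^2$, accuracy $\varepsilon$ forces $M\ge2^{k-1}$.

Let $N$ be the number of queries. For first-order queries, $M\le\E N$. For value queries, consider an orthant that has so far received at most $n/2$ queries. A further query there increases $|\theta_o^\parallel|^2$ by at most $2/n$ in conditional expectation. At most $2N/n$ orthants receive more than $n/2$ queries, and each contributes at most $1$. Hence $M\le4\,\E N/n\le8\,\E N/d$. Both bounds follow on average over $g$, and therefore for some $g$. \qed

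\subsection{Proof of Corollary~\ref{cor:unb}}

Let $T$ denote clipping to $[-\Lambda,\Lambda]$, where $\Lambda\ge2$. Put
\[
\tilde g=T(g),\qquad\tilde H(t,x,p)=H(t,x,p)-H(t,x,0)+T(H(t,x,0)).
\]
Both functions change by at most $(1+|x|-\Lambda)_+$. Choose $\Lambda=1+\sqrt d+C\sqrt{\log(2/\varepsilon)}$ with $C$ large. Gaussian concentration of $|Z|$ and Lemma~\ref{lem:stab} show that the solution at $(1,0)$ changes by at most $\varepsilon/2$.

The data $\tilde g/\Lambda$ and $\tilde H(t,x,\Lambda p)/\Lambda$ satisfy Assumption~\ref{ass:data} with the same $L$, and their solution is $\tilde v/\Lambda$. A query to them takes at most two queries to the original data. For first-order queries, we first replace $H(t,x,0)$ in this construction by $H(t,x,p_0)$, with $p_0$ drawn once uniformly from the ball of radius $1/L$, and increase $\Lambda$ by $1$. We then divide by $\Lambda+1$ in place of $\Lambda$. This makes the additional queries fall almost surely on points of differentiability, and changes only constants. Theorem~\ref{thm:upper}, with accuracy $\varepsilon/(4\Lambda)$ and with $\delta/2$ in place of $\delta$, gives the stated costs. \qed

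\end{document}
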